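\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof:} }{\hfill$\blacksquare$\medskip}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Secure Degrees of Freedom of $K$-User Gaussian Interference Channels with Disclosed Messages: An Undecidable Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie and Ulukus showed that three secrecy constraints on the $K$-user Gaussian interference channel give the same sum secure degrees of freedom (d.o.f.), $\frac{K(K-1)}{2K-1}$, and later that they give the same polytope as the secure d.o.f.\ region. We ask how far this unified answer extends. We keep the channel and allow any list of requirements of the form ``message $i$ stays secret when the messages in a set $T$ are disclosed.'' The eavesdroppers are an external node, the individual receivers in $T$, or both. For $K\ge3$ and almost all gains, the sum secure d.o.f.\ is $\frac{K(K-1)}{2K-1}$ if some $T$ contains all of the other messages, and $\frac K2$ otherwise. The region has no such description. We prove that no algorithm decides, from $K$ and the list, whether the point $(\frac14,\ldots,\frac14,\frac34)$ is achievable for almost all gains. If some cross gains may be zero, it is also undecidable whether the sum secure d.o.f.\ equals a given rational number. Our converse extracts an exact arrangement of rational subspaces from arbitrary codes that achieve this point. Our achievability modifies real interference alignment so that generic gains act as prescribed commuting matrices.
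\end{abstract}

\section{Introduction}

This paper concerns the limits of exact secure degrees of freedom (d.o.f.) results for interference networks. Secrecy over noisy channels goes back to Wyner \cite{wyner} and to Csisz\'ar and K\"orner \cite{ck}. With several independent transmitters the secrecy capacity is rarely known, and attention has turned to its pre-log. Interference alignment \cite{cj,motahari} was used for this purpose in \cite{koyluoglu,gou}, and was combined with structured cooperative jamming in \cite{onehop}.

For the $K$-user Gaussian interference channel (IC), Xie and Ulukus \cite{xu} treated three models: an external eavesdropper (IC-EE), confidential messages (IC-CM), and both together (IC-CM-EE). In each, the sum secure d.o.f.\ is $\frac{K(K-1)}{2K-1}$ for almost all gains. In \cite[Theorem 4]{region} they showed that the three regions coincide as well, and consist of the non-negative $\bd$ with
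\begin{equation}\label{eq:polytope}
Kd_i+\sum_{j\ne i}d_j\le K-1,\qquad d_i+d_j\le1\quad(i\neq j).
\end{equation}
Without secrecy, only the second family of constraints remains.

The secrecy proof in \cite[Appendix A]{xu} protects each message against an \emph{enhanced} eavesdropper that is given all of the other messages. This suggests a family of intermediate constraints. For each message we list the sets of other messages whose disclosure it must survive, as one lists the forbidden coalitions in secret sharing. We call such a list a \emph{policy}. The constraints of \cite{xu} correspond to the strongest policy. Weaker ones can give more: for time-varying gains, Gou and Jafar \cite{gou} obtained $\frac12$ d.o.f.\ per user under a weaker constraint, even with some users compromised. Every policy gives a region between two simple polytopes, so one might expect a unified formula for all of them.

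We show that there is such a formula for the sum, and that there can be none for the region. Our work has three main components:
\begin{enumerate}
\item For the converse: The two tools of \cite{onehop,xu}, the secrecy penalty and the role of a helper, determine the sum secure d.o.f.\ for every policy. They do not determine the region, as we show with a nine-user example. We go further at the point $(\frac14,\ldots,\frac14,\frac34)$, where there is no room for jamming. From any sequence of codes that achieves this point, linear or not, we construct subspaces of a rational vector space that obey the incidence relations named by the policy.

\item For achievability: Asymptotic alignment usually makes signals that are aligned at one receiver aligned at the others as well. We need the same signals to coincide at one receiver and to form a prescribed arrangement of subspaces at another. We obtain this by precoding each monomial direction with a matrix that depends on its exponent.

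\item For undecidability: We encode the word problem of a solvable group in the policy. The channel is generic and carries no information about the instance other than the number of users.
\end{enumerate}

Undecidability is known for network coding \cite{li}, for entropic and almost multilinear matroids \cite{ky}, and for the closure of the entropic cone \cite{yashfe}. We take from \cite{ky} the plan of combining Dowling geometries \cite{dowling} with Kharlampovich's group \cite{kharlampovich}. Those results do not concern Gaussian channels, and entropic representability is not the right criterion here: the Fano matroid is entropic, but its policy cannot be met at our point. The recent preprint \cite{uncomputable} proves uncomputability of Gaussian network capacity. There the power is fixed and the channel is computed from a Turing machine. To the best of our knowledge, no undecidability result was known for the d.o.f.\ of a single-antenna channel with generic gains. Sumset methods were brought to d.o.f.\ converses in \cite{eo,wsv}, and we use the entropy inequalities of \cite{ruzsa,tao}.

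\section{System Model, Definitions and the Results}

We write $[K]=\{1,\ldots,K\}$ and give the external eavesdropper the index $0$. The outputs are
\begin{equation}
Y_r=\sum_{j=1}^K h_{jr}X_j+N_r,\qquad r=0,1,\ldots,K,
\end{equation}
where the $N_r$ are independent standard Gaussian noises. The real gains are constant and known to all nodes. They are non-zero, except in Corollary~\ref{cor:sum}. ``Almost all'' refers to Lebesgue measure, and logarithms are binary.

Transmitter $j$ has a uniform message $W_j\in\mathcal W_j$ for receiver $j$. It uses private randomness to map $W_j$ to a vector $\bX_j\in\mathbb R^n$ with $\E\|\bX_j\|^2\le nP$. All messages and private random variables are independent. We write $W_T=(W_j)_{j\in T}$.

A \emph{requirement} is a pair $(i,T)$ with $T\subseteq[K]\setminus\{i\}$. Its \emph{cover} is the set $C=[K]\setminus(T\cup\{i\})$ of the other undisclosed users. A \emph{policy} $\cP$ is a set of requirements. For each $(i,T)\in\cP$ we impose
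\begin{equation}\label{eq:secrecy}
I(W_i;\bY_r\,|\,W_T)\le n\epsilon
\end{equation}
at the following observers $r$:
\begin{enumerate}
\item[1)] In IC-EE, at $r=0$. The eavesdropper has obtained the messages in $T$.
\item[2)] In IC-CM, at each $r\in T$. These receivers share their decoded messages.
\item[3)] In IC-CM-EE, at each $r\in T\cup\{0\}$.
\end{enumerate}
By the chain rule and Fano's inequality, the policy $\{(i,[K]\setminus\{i\}):i\in[K]\}$ gives exactly the three models of \cite{xu}, and it implies every other policy.

A tuple $(R_1,\ldots,R_K)$ is achievable if, for every $\epsilon>0$, some code has rates $\frac1n\log|\mathcal W_j|$ within $\epsilon$ of $R_j$, has error probabilities at most $\epsilon$, and satisfies \eqref{eq:secrecy}. The secure d.o.f.\ region $\cD$ consists of the limits, as $P\to\infty$, of achievable tuples divided by $\frac12\log P$. It is bounded, and a diagonal argument shows that it is closed. The sum secure d.o.f.\ is $D_{s,\Sigma}=\max_{\bd\in\cD}\sum_j d_j$.

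\begin{theorem}\label{thm:sum}
Let $K\ge3$. For every policy, in each of the three models and for almost all gains, $D_{s,\Sigma}=\frac{K(K-1)}{2K-1}$ if some requirement has an empty cover, and $D_{s,\Sigma}=\frac K2$ otherwise.
\end{theorem}

Our main result concerns the point
\[
\bd^*=\left(\tfrac14,\ldots,\tfrac14,\tfrac34\right)\in\mathbb R^K.
\]

\begin{theorem}\label{thm:main}
There is a computable family of pairs $(K,\cP)$, each of which satisfies one of the following:
\begin{enumerate}
\item[1)] In all three models and for almost all gains, $\bd^*\in\cD$, and the maximum of $Kd_K+\sum_{j=1}^K d_j$ over $\cD$ is $K+\frac12$.
\item[2)] In all three models and for all non-zero gains, $\bd^*\notin\cD$, and this maximum is less than $K+\frac12$.
\end{enumerate}
No algorithm determines from $(K,\cP)$ which case holds.
\end{theorem}

\begin{corollary}\label{cor:sum}
Suppose that some cross gains, including gains to the eavesdropper, may be zero. In each of the three models, no algorithm decides from the set of non-zero links, the policy and a rational number whether $D_{s,\Sigma}$ equals that number for almost all values of the non-zero gains.
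\end{corollary}

Theorem~\ref{thm:main} rests on a correspondence with projective geometry. A \emph{configuration} consists of points $1,\ldots,J$ and two families of three-element sets of points, called \emph{lines} and \emph{bases}. We assume that there is at least one basis. Its policy has $K=J+2$ users and the following requirements:
\begin{itemize}
\item For each line, each of its three messages is protected with the other two as cover.
\item For each basis, $W_K$ is protected with that basis as cover.
\end{itemize}
User $K-1$ belongs to every disclosed set, and will serve as the observer in IC-CM.

A \emph{representation} of a configuration is a family of non-zero subspaces $A_1,\ldots,A_J$ of a vector space over $\Q$, possibly of infinite dimension, such that $A_i\subseteq A_j+A_k$ whenever $\{i,j,k\}$ is a line, and $A_i+A_j+A_k$ is a direct sum whenever $\{i,j,k\}$ is a basis. An \emph{$\epsilon$-representation} is a family of $m$-dimensional subspaces $L_1,\ldots,L_J$ of $\Q^{3m}$, for some $m\geq1$, such that
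\begin{align}
\dim(L_i+L_j+L_k)&\le\dim(L_j+L_k)+\epsilon m &&\text{whenever $\{i,j,k\}$ is a line},\label{eq:apxline}\\
\dim(L_i+L_j+L_k)&\ge(3-\epsilon)m &&\text{whenever $\{i,j,k\}$ is a basis}.\label{eq:apxbasis}
\end{align}

\begin{theorem}\label{thm:config}
Consider the policy of a configuration.
\begin{enumerate}
\item[1)] If $\bd^*\in\cD$ for some non-zero gains in one of the three models, then the configuration has a representation.
\item[2)] If the configuration has an $\epsilon$-representation for every $\epsilon>0$, then $\bd^*\in\cD$ in all three models for almost all gains.
\end{enumerate}
\end{theorem}

\section{Preliminaries}

\subsection{Entropy of Sums}

Let $X,X',Y,S$ be independent discrete random variables of finite entropy in an abelian group. We use the following standard inequalities \cite{ruzsa,tao}:
\begin{align}
H(X)\le H(X+Y)&\le H(X)+H(Y),\label{eq:mono}\\
H(S+X+Y)-H(S+X)&\le H(X+Y)-H(X),\label{eq:submod}\\
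H(X-X')+H(Y)&\le H(X+Y)+H(X'+Y).\label{eq:triangle}
\end{align}
Here \eqref{eq:submod} is the data processing inequality $I(Y;S+X+Y)\le I(Y;X+Y)$. For \eqref{eq:triangle}, note that $H(X+Y,X'+Y)=H(X-X')+H(X+Y|X-X')$.

We also need the strong functional representation lemma.

\begin{lemma}[\cite{sfrl}]\label{lem:sfrl}
Let $z,z'$ be discrete random variables with $I=I(z;z')<\infty$. There are a random variable $\omega$ independent of $z$ and a function $\phi$ such that $(z,\phi(z,\omega))$ has the law of $(z,z')$ and $H(\phi(z,\omega)|\omega)\le I+\log(I+1)+4$.
\end{lemma}

\subsection{Real Interference Alignment}

Kleinbock and Margulis \cite{km} proved the following. If real analytic functions $1,\phi_1,\ldots,\phi_s$ on $\mathbb R^\kappa$ are linearly independent, then for almost all $h$ and every $\delta>0$, only finitely many integer vectors $q$ satisfy $|q_0+\sum_i q_i\phi_i(h)|\le\|q\|_\infty^{-s(1+\delta)}$. We apply this to the monomials $h^\mu=\prod_e h_e^{\mu_e}$ with exponents in $\{0,\ldots,\ell\}$, take $\delta=1/s$, and multiply by $\prod_e h_e$. Since almost every $h$ has algebraically independent coordinates, we obtain:

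\begin{lemma}\label{lem:km}
For almost all $h\in\mathbb R^\kappa$ and every $\ell\ge1$, there is a $c>0$ such that, with $M=(\ell+1)^\kappa$,
\[
\Big|\sum_{\mu\in[\ell+1]^\kappa}q_\mu h^\mu\Big|\ge c\,\|q\|_\infty^{-M}\qquad\text{for all non-zero }q\in\Z^M.
\]
\end{lemma}

\subsection{The Word Problem}

\begin{lemma}[\cite{kharlampovich}]\label{lem:group}
There is a finitely presented solvable group $\Gamma$ for which no algorithm decides whether a given word in the generators and their inverses equals the identity.
\end{lemma}

Solvable groups are amenable. Hence, for every $\eta>0$, there is a finite non-empty set $F\subseteq\Gamma$ with $|Fs\setminus F|\le\eta|F|$ whenever $s$ is a generator or the inverse of one.

\section{Converse}

\subsection{Linear Bounds}\label{sec:linear}

Fix the gains and a point $\bd\in\cD$. Choose a sequence of codes with $P\to\infty$, $\epsilon\to0$ and $\log|\mathcal W_j|/\Lambda\to d_j$, where $\Lambda=\frac n2\log P$. All limits are taken along this sequence. Constants in $O(n)$ depend only on $K$ and the gains, so such terms are $o(\Lambda)$.

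We first quantize the channel. Let
\[
\bar X_{jr}=\lfloor h_{jr}\bX_j\rfloor\in\Z^n,\qquad \bar Y_r=\sum_j\bar X_{jr}.
\]
An integer random variable with second moment $\sigma^2$ has entropy at most $\frac12\log2\pi e(\sigma^2+\frac1{12})$. Thus $H(\bar Y_r)\le\Lambda+O(n)$. For the same reason, a vector in $\Z^n$ that can be estimated from an observation with mean squared error $O(n)$ has conditional entropy $O(n)$ given that observation. In particular,
\begin{equation}\label{eq:quant}
H(\bar X_{jr}|\bar X_{jr'})=O(n),\qquad H(\bar Y_r|\bY_r)=O(n).
\end{equation}
It follows that $I(W_i;\bar Y_r|W_T)\le I(W_i;\bY_r|W_T)+O(n)$. The reverse inequality also holds up to $O(n)$, because
\[
I(W_i;\bY_r|\bar Y_r,W_T)\le h(\bY_r-\bar Y_r)-h(\mathbf N_r)\le\tfrac n2\log(1+K^2).
\]
So reliability gives $I(W_r;\bar Y_r)=d_r\Lambda+o(\Lambda)$ for $r\geq1$, and \eqref{eq:secrecy} gives $I(W_i;\bar Y_r|W_T)=o(\Lambda)$.

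After passing to a subsequence, we may define
\[
x_j=\lim\frac{H(\bar X_{jr})}{\Lambda},\qquad
u_j=\lim\frac{H(\bar X_{jr}|W_j)}{\Lambda},\qquad
f_r(C)=\lim\frac{H\big(\sum_{j\in C}\bar X_{jr}\big)}{\Lambda}.
\]
By \eqref{eq:quant}, $x_j$ and $u_j$ do not depend on $r$. By \eqref{eq:mono}, $f_r$ is monotone and subadditive. Since $I(W_j;\bar Y_j)\le I(W_j;\bar X_{jj})\le H(W_j)$, we have $x_j=d_j+u_j$.

The next lemma is the form that the role of a helper lemma and the secrecy penalty of \cite{onehop,xu} take here.

\begin{lemma}\label{lem:linear}
For $r\in[K]$ and $C\subseteq[K]\setminus\{r\}$,
\begin{equation}\label{eq:helper}
f_r(C)+d_r\le1.
\end{equation}
If a requirement $(i,T)$ with cover $C$ is imposed at observer $r$, then
\begin{equation}\label{eq:penalty}
f_r(C\cup\{i\})\le f_r(C)+\sum_{j\notin C}u_j.
\end{equation}
In particular, these give, respectively,
\begin{equation}\label{eq:simple}
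x_j+d_r\le1\quad(j\ne r),\qquad\qquad \sum_{j\notin C}d_j\le\sum_{j\ne i}x_j.
\end{equation}
\end{lemma}

\begin{proof}
By independence of the transmitters,
\[
H\Big(\sum_{j\in C}\bar X_{jr}\Big)\le H(\bar Y_r|W_r)=H(\bar Y_r)-I(W_r;\bar Y_r),
\]
which gives \eqref{eq:helper}. For \eqref{eq:penalty}, we have
\begin{align*}
H\Big(\sum_{j\in C\cup\{i\}}\bar X_{jr}\Big)\le H(\bar Y_r|W_T)
&=H(\bar Y_r|W_T,W_i)+o(\Lambda)\\
&\le H\Big(\sum_{j\in C}\bar X_{jr}\Big)+\sum_{j\notin C}H(\bar X_{jr}|W_j)+o(\Lambda).
\end{align*}
The first bound in \eqref{eq:simple} is \eqref{eq:helper} with $C=\{j\}$. The second follows from \eqref{eq:penalty}, using $f_r(C\cup\{i\})\ge x_i$, $f_r(C)\le\sum_{j\in C}x_j$ and $u_j=x_j-d_j$.
\end{proof}

We now prove the converse of Theorem~\ref{thm:sum}. Let $D=\sum_jd_j$. The bounds $d_j+d_r\le1$ give $D\le K/2$. If a requirement for $W_i$ has an empty cover, then $D\le\sum_{j\ne i}x_j$. We bound this sum in two ways. First, we use $x_j\le1-d_i$ for each $j\ne i$. Second, we use $x_j\le1-d_{\pi(j)}$, where $\pi$ cyclically permutes the $K-1\ge2$ users other than $i$. We obtain
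\[
D\le(K-1)(1-d_i),\qquad 2D\le K-1+d_i.
\]
Adding $K-1$ times the second bound to the first gives $(2K-1)D\le K(K-1)$.

\subsection{From Entropies to Subspaces}

The next lemma is the main step of the converse. It turns asymptotic entropy relations into exact relations among subspaces. The vectors of these subspaces are sequences of random variables, taken modulo sequences of negligible entropy.

\begin{lemma}\label{lem:linearize}
Consider a sequence of tuples $(X_1,\ldots,X_J)$ of independent finite-entropy random vectors in $\Z^n$, and numbers $\Lambda\to\infty$. The length $n$ may vary along the sequence. Write $X_C=\sum_{j\in C}X_j$. Suppose that $H(X_C)/\Lambda\to f(C)<\infty$ for every $C\subseteq[J]$, and that
\begin{equation}\label{eq:doubling}
H(X_j-X_j')-H(X_j)=o(\Lambda)\qquad\text{for every }j,
\end{equation}
where $X_j'$ is an independent copy of $X_j$. Then there are subspaces $A_1,\ldots,A_J$ of a vector space over $\Q$ such that, for all non-empty $C$ and all $i\notin C$:
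\begin{enumerate}
\item[(a)] If $f(\{i\})>0$, then $A_i\ne0$.
\item[(b)] If $f(C\cup\{i\})=f(C)$, then $A_i\subseteq\sum_{j\in C}A_j$.
\item[(c)] If $f(C\cup\{i\})=f(C)+f(\{i\})$, then $A_i\cap\sum_{j\in C}A_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cG$ be the set of all sequences $x$ whose terms are finite-entropy $\Z^n$-valued random variables on the probability space $[0,1]$. This is an abelian group under termwise addition, and its elements may be arbitrarily dependent. Let $\cN$ be the subgroup of sequences with $H(x)=o(\Lambda)$. For $C\subseteq[J]$, define
\[
\nu_C(x)=H(X_C+x)-H(X_C)=I(x;X_C+x),\qquad
\cG_C=\{x\in\cG:\nu_C(x)=o(\Lambda)\},
\]
where $X_C$ is drawn independently of $x$. Thus $\nu_C(x)$ depends only on the law of $x$. We have $\cG_\emptyset=\cN$, and \eqref{eq:submod} shows that $\cG_C\subseteq\cG_{C'}$ when $C\subseteq C'$. We write $\cG_j$ and $\nu_j$ when $C=\{j\}$.

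\emph{Step 1: $\cG_C$ is a subgroup.} Let $\delta_C=H(X_C-X_C')-H(X_C)$. Subtracting the $X_j'$ one at a time and applying \eqref{eq:submod} each time gives $\delta_C\le\sum_{j\in C}\delta_j=o(\Lambda)$. Let $x,y$ have any joint law, and draw $X_C,X_C'$ independently of them. Then
\begin{align*}
H(X_C+x-y)&\le H(X_C-X_C'+x-y)\\
&=H(X_C-X_C')+I(x,y;X_C-X_C'+x-y)\\
&\le H(X_C-X_C')+I(x,y;X_C+x,X_C'+y)\\
&\le H(X_C-X_C')+\nu_C(x)+\nu_C(y).
\end{align*}
Therefore
\begin{equation}\label{eq:group}
\nu_C(x-y)\le\nu_C(x)+\nu_C(y)+\delta_C,
\end{equation}
which proves the claim. If $x$ has the law of $X_j$, then $\nu_j(-x)=\delta_j$, so $x\in\cG_j$. In particular, $\cG_j\ne\cN$ when $f(\{j\})>0$.

\emph{Step 2: $\cG_C=\sum_{j\in C}\cG_j$ for non-empty $C$.} The inclusion $\supseteq$ follows from Step~1. For the other, let $z\in\cG_C$ and draw $(X_j)_{j\in C}$ independently of $z$. Let $(z',(\tilde X_j)_{j\in C})$ be a copy of $(z,(X_j)_{j\in C})$ that is conditionally independent of it given the sum $z+X_C$. Both copies have the same sum, so
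\begin{equation}\label{eq:decomp}
z=z'+\sum_{j\in C}y_j,\qquad y_j=\tilde X_j-X_j.
\end{equation}
Both $\tilde X_j$ and $X_j$ have the law of $X_j$, so $\nu_j(y_j)=o(\Lambda)$ by \eqref{eq:group}. Also, $I(z;z')\le I(z;z+X_C)=o(\Lambda)$.

The entropy of $z'$ may still be large, and we reduce it by conditioning. By Lemma~\ref{lem:sfrl}, we can generate $z'$ from $z$ and a variable $\omega$ independent of $z$, with $H(z'|\omega)=o(\Lambda)$. We then draw $(y_j)_{j\in C}$ from its conditional law given $(z,z')$. As conditioning reduces entropy, the mean over $\omega$ of
\[
H(z')+\sum_{j\in C}\nu_j(y_j),
\]
computed under the conditional law given $\omega$, is $o(\Lambda)$. For each term of the sequence, fix a value of $\omega$ at which this non-negative quantity is at most its mean, $z$ has its original law, and \eqref{eq:decomp} holds almost surely. The last two conditions hold for almost every $\omega$. Under this conditional law, $H(y_j)\le\nu_j(y_j)+H(X_j)<\infty$.

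We realize this law on $[0,1]$, together with the given $z$, by subdividing the level sets of $z$. Now \eqref{eq:decomp} holds with $z'\in\cN$ and $y_j\in\cG_j$. Since $\cN\subseteq\cG_j$, the claim follows.

\emph{Step 3: Inclusions.} Suppose that $f(C\cup\{i\})=f(C)$ and $x\in\cG_i$. Then $x\in\cG_{C\cup\{i\}}$, so
\[
H(X_C+x)\le H(X_{C\cup\{i\}}+x)=H(X_{C\cup\{i\}})+o(\Lambda)=H(X_C)+o(\Lambda).
\]
Hence $\cG_i\subseteq\cG_C$.

\emph{Step 4: Intersections.} Suppose that $f(C\cup\{i\})=f(C)+f(\{i\})$ and $x\in\cG_i\cap\cG_C$. Take $x,X_i,X_C$ independent, and let $O=(X_i+x,\,X_C-x)$. Then $I(x;O)\le\nu_i(x)+\nu_C(-x)=o(\Lambda)$. Since $O$ determines $X_i+X_C$,
\[
H(x|O)=H(X_i|O)\le H(X_i|X_i+X_C)=H(X_i)+H(X_C)-H(X_i+X_C)=o(\Lambda).
\]
Hence $\cG_i\cap\cG_C=\cN$.

Finally, $H(kx)=H(x)$ for every non-zero integer $k$. So $\cG/\cN$ is torsion-free and embeds in $(\cG/\cN)\otimes\Q$. Let $A_j$ be the rational span of $\cG_j/\cN$. Properties (a)--(c) follow from Steps 1--4 by clearing denominators.
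\end{proof}

\subsection{Converse for Configurations}

We prove part 1) of Theorem~\ref{thm:config}. Apply Section~\ref{sec:linear} with $\bd=\bd^*$. By \eqref{eq:simple}, we have $x_j\le1-d_K=\frac14$ for $j<K$, and $x_K\le1-d_1=\frac34$. Hence $x_j=d_j$ and $u_j=0$ for all $j$.

Let $r=K-1$ in IC-CM, and $r=0$ in the other two models. Every requirement is imposed at $r$. By \eqref{eq:penalty}, each line $\{i,j,k\}$ satisfies
\begin{equation}\label{eq:fline}
f_r(\{i,j,k\})=f_r(\{j,k\}).
\end{equation}
Each basis $B$ satisfies $f_r(B)=f_r(B\cup\{K\})\ge x_K=\frac34$. Since its three points have $x_j=\frac14$, subadditivity forces
\begin{equation}\label{eq:fbasis}
f_r(C)=|C|/4\qquad\text{for all }C\subseteq B.
\end{equation}

Condition \eqref{eq:doubling} comes from receiver $K$. Given a point $j$, take another point $k$. By \eqref{eq:helper}, $f_K(\{j,k\})\le\frac14$. By \eqref{eq:triangle}, with primes denoting independent copies,
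\[
H(\bar X_{jK}-\bar X_{jK}')\le2H(\bar X_{jK}+\bar X_{kK})-H(\bar X_{kK})\le\tfrac14\Lambda+o(\Lambda).
\]
Each coordinate of $\bar X_{jr}-\bar X_{jr}'$ is within a constant of the same coordinate of $\frac{h_{jr}}{h_{jK}}(\bar X_{jK}-\bar X_{jK}')$. So its entropy is also at most $\frac14\Lambda+o(\Lambda)$.

Lemma~\ref{lem:linearize} therefore applies to $\bar X_{1r},\ldots,\bar X_{Jr}$. Its subspaces are non-zero by (a), satisfy the line conditions by (b) and \eqref{eq:fline}, and satisfy the basis conditions by (c) and \eqref{eq:fbasis}. This completes the converse.

\section{Achievability}

We work with IC-CM-EE, since a code for this model also serves the other two.

\subsection{Background}

In \cite{motahari,xu}, a transmitter sends integers $v_\mu$ along monomials $h^\mu$ in the gains. A link shifts the exponent $\mu$ and leaves the integer unchanged. We add a second effect. Fix a link $e$, and suppose that a transmitter sends, in two channel uses,
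\[
\sum_\mu h^\mu\begin{pmatrix}v_\mu\\-\mu_ev_\mu\end{pmatrix}.
\]
A receiver recovers the two integer coefficients of each monomial $h^\mu$ and adds $\mu_e$ times the first to the second. A symbol $v$ that arrived through link $e$ then appears as $(v,v)^{\mathsf T}$. A symbol that arrived through any other link appears as $(v,0)^{\mathsf T}$. In these coordinates, link $e$ acts as the matrix $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and the other links act as the identity.

The general scheme does this for all links at once. It is related in spirit to aligned network diagonalization \cite{shomorony}, where relays change the effective channel by operating on monomial coefficients.

\subsection{General Achievable Scheme}

\begin{lemma}\label{lem:emulate}
Assign to each link $(j,r)$ a matrix $S_{jr}\in\mathrm{GL}_t(\Z)$, and suppose that these matrices commute. Let $A_1,\ldots,A_K$ be subspaces of $\Q^t$, and let $0\le\lambda<\min_j\dim A_j$. Suppose that
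\begin{equation}\label{eq:dec}
S_{rr}A_r\cap\sum_{j\ne r}S_{jr}A_j=0\qquad\text{for all }r\in[K],
\end{equation}
and that, for each $(i,T)\in\cP$ with cover $C$ and each $r\in T\cup\{0\}$,
\begin{equation}\label{eq:hide}
\dim\sum_{j\in C\cup\{i\}}S_{jr}A_j\le\dim\sum_{j\in C}S_{jr}A_j+\lambda.
\end{equation}
Then, for almost all gains, $\cD$ contains the point with $d_j=(\dim A_j-\lambda)/t$. The same holds if some cross links are absent and are omitted from all sums.
\end{lemma}

To construct the scheme, let $\kappa$ be the number of links. For $\mu\in\Z^\kappa$, write $S^\mu=\prod_eS_e^{\mu_e}$, and let $\mathbf e_{jr}$ be the unit vector of link $(j,r)$. Fix $\ell\ge2$ and let $M=(\ell+1)^\kappa$. For large $P$, choose a prime $p=2Q+1$ with
\[
\tfrac12P^{\frac1{2(M+2)}}\le p\le P^{\frac1{2(M+2)}}.
\]
Let $E_j$ be an integer matrix whose columns form a basis of $A_j$.

Transmitter $j$ has a vector $v_{j,\mu}\in\{-Q,\ldots,Q\}^{\dim A_j}$ for each $\mu\in[\ell]^\kappa$. We set $v_{j,\mu}=0$ for other $\mu$, and write $V_j$ for the whole collection. In $t$ channel uses, transmitter $j$ sends
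\begin{equation}\label{eq:tx}
a\sum_{\mu\in[\ell]^\kappa}h^\mu S^{-\mu}E_jv_{j,\mu},\qquad a=\gamma\frac{\sqrt P}{Q}.
\end{equation}
The constant $\gamma>0$ does not depend on $P$, and is small enough that every entry has magnitude at most $\sqrt P$.

Since the matrices commute, $h_{jr}h^\mu S^{-\mu}=h^{\mu+\mathbf e_{jr}}S^{-(\mu+\mathbf e_{jr})}S_{jr}$. The noiseless signal at observer $r$ is therefore
\begin{equation}\label{eq:rx}
a\sum_{\mu\in[\ell+1]^\kappa}h^\mu S^{-\mu}y_{r,\mu},\qquad
y_{r,\mu}=\sum_jS_{jr}E_jv_{j,\mu-\mathbf e_{jr}}.
\end{equation}
We write $y_r=(y_{r,\mu})_\mu$. The actual output is a function of $y_r$ plus independent noise.

\subsection{Performance Analysis}

We use the following coding result, proved in Appendix~\ref{app:code}. Unlike \cite[Theorem~2]{xu}, it lets the undisclosed messages hide one another.

\begin{lemma}\label{lem:code}
Let $V_j$ be independent and uniform on $\mathbb F_p^{k_j}$, $j\in[K]$. Let them be the inputs of a discrete memoryless channel with outputs $\hat V_1,\ldots,\hat V_K$ at the receivers and $y_0,\ldots,y_K$ at the observers. Suppose that $H(V_j|\hat V_j)<\eta$ for all $j$, and that $I(V_i;y_r|V_T)\le\xi$ for all $(i,T)\in\cP$ and $r\in T\cup\{0\}$. Then all rates $0\le R_j<k_j\log p-\xi-K\eta$ are simultaneously achievable, with secrecy against the outputs $y_r$.
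\end{lemma}

We identify $\{-Q,\ldots,Q\}$ with $\mathbb F_p$, so that $k_j=\ell^\kappa\dim A_j$, and take the $V_j$ uniform. Constants in this subsection do not depend on $P$.

We first consider decoding. In each of the $t$ channel uses, \eqref{eq:rx} is $a$ times a combination of $M$ monomials with integer coefficients of size $O(Q)$. By Lemma~\ref{lem:km}, distinct coefficient vectors give values at distance at least $c\sqrt P\,Q^{-M-1}\ge cp$, for some $c>0$. So receiver $r$ recovers all of the $S^{-\mu}y_{r,\mu}$, and hence $y_r$, with error probability tending to zero. By \eqref{eq:dec}, $y_{r,\mu}$ determines $v_{r,\mu-\mathbf e_{rr}}$. By Fano's inequality, we may take $\eta=o(\log P)$.

We next consider leakage. If $G$ is a fixed integer matrix and $V$ has independent uniform entries in $\{-Q,\ldots,Q\}$, then
\begin{equation}\label{eq:rank}
H(GV)=\rank(G)\log p+O(1).
\end{equation}
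Indeed, $GV$ is determined by $\rank(G)$ of its coordinates, each taking $O(p)$ values. Conversely, we may condition on all entries of $V$ except $\rank(G)$ entries with independent columns, and $GV$ then determines those entries.

Fix $(i,T)\in\cP$ with cover $C$, and fix $r\in T\cup\{0\}$. Let $G_C$ be the matrix that maps $V_C$ to its contribution to $y_r$, and let $\rho=\dim\sum_{j\in C}S_{jr}A_j\le t$. The blocks $y_{r,\mu}$ involve disjoint sets of symbols. For $\mu\in\{2,\ldots,\ell\}^\kappa$, no term of $y_{r,\mu}$ falls outside the box $[\ell]^\kappa$. With \eqref{eq:hide}, this gives
\[
\rank G_C\ge(\ell-1)^\kappa\rho,\qquad \rank G_{C\cup\{i\}}\le(\ell+1)^\kappa(\rho+\lambda).
\]
By \eqref{eq:rank},
\begin{align*}
I(V_i;y_r|V_T)&=H(G_{C\cup\{i\}}V_{C\cup\{i\}})-H(G_CV_C)\\
&\le\big[M\lambda+(M-(\ell-1)^\kappa)t\big]\log p+O(1).
\end{align*}
We have $\log p=\frac{1}{M+2}\cdot\frac12\log P+O(1)$. For all large $\ell$, Lemma~\ref{lem:code} thus achieves
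\[
d_j=\frac{\ell^\kappa\dim A_j-M\lambda-(M-(\ell-1)^\kappa)t}{t(M+2)}.
\]
This tends to $(\dim A_j-\lambda)/t$ as $\ell\to\infty$. Since $\cD$ is closed, Lemma~\ref{lem:emulate} follows. The exceptional gains are those of Lemma~\ref{lem:km}, and do not depend on the matrices or the policy.

\subsection{Choice of the Matrices}\label{sec:matrices}

We first finish Theorem~\ref{thm:sum}. The scheme of \cite{xu} achieves the sum $\frac{K(K-1)}{2K-1}$ under the strongest policy, and hence under every policy. Suppose that all covers are non-empty. Take $t=2$ and $A_j=\Q\oplus0$. Let $S_{rr}=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and let all other matrices be the identity. Then \eqref{eq:dec} holds. Also \eqref{eq:hide} holds with $\lambda=0$, since both sums equal $\Q\oplus0$. Each user achieves $\frac12$ d.o.f.

We now prove part 2) of Theorem~\ref{thm:config}. Let $L_1,\ldots,L_J$ be an $\epsilon$-representation in $\Q^{3m}$, with $\epsilon<1$, and put $L_{K-1}=L_1$. Since $\Q$ is infinite, these subspaces have a common complement. Choose coordinates in which this complement is $0\oplus\Q^{2m}$. Then
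\[
L_j=\{(v,\Theta_jv):v\in\Q^m\}
\]
for $2m\times m$ matrices $\Theta_j$. After rescaling the last $2m$ coordinates, these matrices have integer entries.

Take $t=4m$, and write $\Q^t=\Q^m\oplus\Q^{2m}\oplus\Q^m$. Let
\[
A_j=\Q^m\oplus0\oplus0\quad(j<K),\qquad A_K=\Q^m\oplus\Q^{2m}\oplus0.
\]
For integer matrices $\Theta,\Psi$ of the appropriate sizes, define
\[
U(\Theta,\Psi)=\begin{pmatrix}I_m&0&0\\\Theta&I_{2m}&0\\\Psi&0&I_m\end{pmatrix}.
\]
Multiplying two such matrices adds their parameters. So they commute and have integer inverses. We set
\[
S_{rr}=U(0,I_m)\quad(r\in[K]),\qquad S_{jr}=U(\Theta_j,0)\quad(j<K,\ r\notin\{j,K\}),
\]
and let all remaining matrices be the identity.

At receiver $r<K$, the interference lies in $A_K$. The desired space $\{(v,0,v)\}$ meets it only in zero. At receiver $K$, the interference lies in $\Q^m\oplus0\oplus0$. The desired space $\{(v,w,v)\}$ again meets it only in zero. Thus \eqref{eq:dec} holds.

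An observer $r\ne K$ sees each user $j<K$, $j\ne r$, in the space $L_j\oplus0$, and sees user $K$ in the space $\Q^{3m}\oplus0$. So \eqref{eq:apxline} and \eqref{eq:apxbasis} give \eqref{eq:hide} with $\lambda=\epsilon m$. Receiver $K$ is an observer only for the line requirements. It sees all of the points in one space, so \eqref{eq:hide} holds there too.

Lemma~\ref{lem:emulate} now gives the point $\bd^*-\frac\epsilon4(1,\ldots,1)$. Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:config}.

\section{Undecidability}

\subsection{A Nine-User Example}

Label the points of the Fano plane by the non-zero vectors of $\{0,1\}^3$. Take its seven lines as lines, and all other triples as bases. The resulting policy has $K=9$. The point $\bd^*$ satisfies the linear bounds \eqref{eq:simple} with $x_j=d_j$. Nevertheless, it is not achievable for any non-zero gains.

To see this, suppose that there is a representation, and take $v\in A_{111}$. The line conditions give $v=v_1+v_2+v_3$ in the direct sum $A_{100}\oplus A_{010}\oplus A_{001}$. They also give $v_1+v_2\in A_{110}$, $v_1+v_3\in A_{101}$ and $v_2+v_3\in A_{011}$. Since $\{110,101,011\}$ is a line,
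\[
2v_1=(v_1+v_2)+(v_1+v_3)-(v_2+v_3)\in A_{110}+A_{101}.
\]
But $\{100,110,101\}$ is a basis, so $v_1=0$. By symmetry $v=0$. Thus $A_{111}=0$, a contradiction, and Theorem~\ref{thm:config} applies.

If we instead declare $\{110,101,011\}$ to be a basis, the seven vectors in $\Q^3$ satisfy \eqref{eq:apxline} and \eqref{eq:apxbasis} with $m=1$ and $\epsilon=0$. Then $\bd^*$ is achievable for almost all gains.

\subsection{Encoding the Word Problem}

Fix a finite presentation of the group $\Gamma$ in Lemma~\ref{lem:group}. Regard the generators and their inverses as letters, and include the words $ss^{-1}$ and $s^{-1}s$ among the relators. Let $w$ be a non-empty word in these letters, and let $\alpha$ be a new letter.

Let $\Sigma$ consist of all letters, all relators, the words $w\alpha$ and $\alpha w$, and all prefixes of these words, including the empty word $e$. We call the following triples in $\Sigma^3$ \emph{products}:
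\begin{itemize}
\item $(\sigma,s,\sigma s)$, where $s$ is a letter and $\sigma s\in\Sigma$;
\item $(\sigma,e,\sigma)$ and $(e,\sigma,\sigma)$, for $\sigma\in\Sigma$;
\item $(\rho,e,e)$, for each relator $\rho$.
\end{itemize}

The configuration $\mathcal C_w$ has points $b_1,b_2,b_3$, and points $\sigma_{12},\sigma_{23},\sigma_{13}$ for each $\sigma\in\Sigma$. Its lines are the sets $\{b_i,b_j,\sigma_{ij}\}$, and the sets $\{\sigma_{12},\tau_{23},\pi_{13}\}$ for each product $(\sigma,\tau,\pi)$. Its bases are $\{b_1,b_2,b_3\}$, the sets $\{\sigma_{ij},b_i,b_k\}$ and $\{\sigma_{ij},b_j,b_k\}$ with $\{i,j,k\}=\{1,2,3\}$, and the set
\begin{equation}\label{eq:test}
\{(w\alpha)_{12},\,(\alpha w)_{12},\,b_3\}.
\end{equation}
This configuration and its policy are computable from $w$.

\begin{lemma}\label{lem:trivial}
If $w=1$ in $\Gamma$, then $\mathcal C_w$ has no representation.
\end{lemma}

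\begin{proof}
Suppose that it has one, and write $A_i$ for the subspace of $b_i$. The subspace of $\sigma_{ij}$ lies in $A_i\oplus A_j$. It projects onto both summands by the line conditions, and meets each of them only in zero by the basis conditions. It therefore equals
\[
\{v-\phi_\sigma^{ij}(v):v\in A_i\}
\]
for an isomorphism $\phi^{ij}_\sigma:A_i\to A_j$.

For a product $(\sigma,\tau,\pi)$ and $v\in A_1$, the line condition gives
\[
v-\phi_\pi^{13}(v)=\big(v'-\phi^{12}_\sigma(v')\big)+\big(v''-\phi_\tau^{23}(v'')\big)
\]
for some $v'\in A_1$ and $v''\in A_2$. Comparing components in $A_1\oplus A_2\oplus A_3$, we get $\phi_\pi^{13}=\phi_\tau^{23}\circ\phi_\sigma^{12}$.

Identify $A_2$ and $A_3$ with $A_1$ through $\phi_e^{12}$ and $\phi_e^{13}$. The product $(e,e,e)$ shows that $\phi_e^{23}$ is the identity. The products $(\sigma,e,\sigma)$ and $(e,\sigma,\sigma)$ then show that the three maps $\phi^{ij}_\sigma$ are a single map $\phi_\sigma$. The remaining products show that $\phi_\sigma$ is obtained by applying the maps of the letters of $\sigma$ in order, and that each relator acts as the identity.

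Thus $\Gamma$ acts on $A_1$ on the right, and $\phi_w$ is the identity. Hence $\phi_{w\alpha}=\phi_{\alpha w}$. The first two points of \eqref{eq:test} then have the same non-zero subspace, so the sum for this basis is not direct.
\end{proof}

\begin{lemma}\label{lem:nontrivial}
If $w\ne1$ in $\Gamma$, then $\mathcal C_w$ has an $\epsilon$-representation for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $k$ be the greatest length of a word in $\Sigma$. Choose $F\subseteq\Gamma$, of size $m$, with $|Fs\setminus F|\le\epsilon m/k$ for each letter $s\ne\alpha$. Right multiplication by $s$ is a partial injection of $F$, and we extend it to a permutation. Let $\Pi_s$ be its matrix, acting on row vectors in $\Q^F$. Let $\Pi_\alpha$ be diagonal with distinct non-zero rational entries. For $\sigma\in\Sigma$, let $\Pi_\sigma$ be the product of the matrices of its letters.

For a word in $\Sigma$ that does not contain $\alpha$, the resulting permutation agrees with right multiplication at all but at most $\epsilon m$ elements of $F$. Hence $\rank(\Pi_\rho-I)\le\epsilon m$ for every relator $\rho$. Since $w\ne1$, the permutation $\Pi_w$ has at most $\epsilon m$ fixed points. The matrix $\Pi_w\Pi_\alpha-\Pi_\alpha\Pi_w$ maps the unit vector of each element to a multiple of the unit vector of its image under $\Pi_w$. This multiple is non-zero unless the element is fixed. Therefore
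\begin{equation}\label{eq:comm}
\rank(\Pi_{w\alpha}-\Pi_{\alpha w})\ge(1-\epsilon)m.
\end{equation}

Assign to $b_1,b_2,b_3$ the three summands of $\Q^m\oplus\Q^m\oplus\Q^m$. Assign to $\sigma_{12},\sigma_{23},\sigma_{13}$, respectively, the subspaces
\[
\{(v,-v\Pi_\sigma,0)\},\qquad\{(0,v,-v\Pi_\sigma)\},\qquad\{(v,0,-v\Pi_\sigma)\}.
\]
All of the $\Pi_\sigma$ are invertible, so any two points of a line span a space of dimension $2m$. A line $\{b_i,b_j,\sigma_{ij}\}$ spans dimension exactly $2m$. The line of a product $(\sigma,\tau,\pi)$ spans dimension
\[
2m+\rank(\Pi_\sigma\Pi_\tau-\Pi_\pi)\le(2+\epsilon)m.
\]
This proves \eqref{eq:apxline}. Every basis other than \eqref{eq:test} spans the whole space. The basis \eqref{eq:test} spans dimension $2m+\rank(\Pi_{w\alpha}-\Pi_{\alpha w})$, so \eqref{eq:comm} gives \eqref{eq:apxbasis}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sum}}

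Take the policy of $\mathcal C_w$. By Theorem~\ref{thm:config} and Lemmas~\ref{lem:trivial} and \ref{lem:nontrivial}, $\bd^*$ is achievable for almost all gains if $w\ne1$, and for no non-zero gains if $w=1$. By Lemma~\ref{lem:group}, no algorithm distinguishes these cases.

It remains to treat the weighted sum. For $\bd\in\cD$, let $x=\max_{j<K}x_j$ and $D=\sum_{j\le K}d_j$. We have $d_j\le x$ for $j<K$, and $d_K\le1-x$ by \eqref{eq:simple}. For a basis $B$, \eqref{eq:simple} also gives $\sum_{j\notin B}d_j\le(K-1)x$. Therefore
\begin{equation}\label{eq:two}
D\le(K+2)x,\qquad D\le(K-1)x+(1-x).
\end{equation}
Averaging these bounds, we obtain
\begin{equation}\label{eq:weighted}
D+Kd_K\le D+K(1-x)\le K+\tfrac12.
\end{equation}
Equality in the last step requires equality in both parts of \eqref{eq:two}. This forces $x=\frac14$ and then $\bd=\bd^*$. Conversely, $\bd^*$ attains $K+\frac12$. Since $\cD$ is compact, Theorem~\ref{thm:main} follows.

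For Corollary~\ref{cor:sum}, add $K$ new users. Each new transmitter is heard only by its own receiver. Each new receiver also hears transmitters $1,\ldots,K-1$. Keep the same requirements $(i,T)$. The outputs of the original observers do not change, so the original users still obey the converse above.

The proof of \eqref{eq:helper} applies at each new receiver and bounds its d.o.f.\ by $1-x$. By \eqref{eq:weighted}, the sum over all $2K$ users is at most $K+\frac12$, with equality only if the original users achieve $\bd^*$. Thus $D_{s,\Sigma}<K+\frac12$ if $w=1$.

If $w\ne1$, extend the scheme of Section~\ref{sec:matrices}. Give each new user the space $A_K$ and the direct matrix $U(0,I_m)$, and put identity matrices on the links that interfere with it. Condition \eqref{eq:dec} holds at the new receivers as it does at receiver $K$, and \eqref{eq:hide} is unchanged. In the limit, each new user achieves $\frac34$ d.o.f., and $D_{s,\Sigma}=K+\frac12$. This proves the corollary.

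\section{Conclusion}

We studied the $K$-user Gaussian interference channel under arbitrary policies for disclosed messages. For $K\ge3$ and generic non-zero gains, the unified sum result of \cite{xu} extends to every policy, with only two possible values. The description of the region in \cite{region} does not extend: membership of one explicit point is undecidable, in each of the three models. When links may be absent, the exact sum is undecidable as well.

Our undecidability results let $K$ grow with the instance, and they concern exact values. We do not prove that the region is hard to approximate. Indeed, by \eqref{eq:polytope}, the region for every policy contains $1-\frac1K$ times the region without secrecy, for almost all non-zero gains. Whether the region can be computed to arbitrary prescribed accuracy remains open.

\appendix
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

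We use random binning in the manner of \cite{osrb}. Let the sequences $V_j^n$ be independent and uniform. Let $\Phi_j$ be independent, uniformly random invertible matrices on $\mathbb F_p^{nk_j}$. Write
\[
\Phi_jV_j^n=(F_j,W_j,G_j),
\]
where $F_j$ has $\lceil n\eta/\log p\rceil$ coordinates and $W_j$ has $\lfloor nR_j/\log p\rfloor$ coordinates. For distinct $v,v'$, the first $s$ coordinates of $\Phi_jv$ and $\Phi_jv'$ agree with probability at most $p^{-s}$. We will fix $\Phi=(\Phi_j)_j$ and $F=(F_j)_j$ as part of the code, and use $G_j$ as private randomness.

For reliability, choose $\eta'$ with $H(V_j|\hat V_j)<\eta'<\eta$. Receiver $j$ lists the sequences whose conditional probability given $\hat V_j^n$ is at least $2^{-n\eta'}$. The list has at most $2^{n\eta'}$ members, and contains $V_j^n$ with probability tending to one. Another member gives the same $F_j$ with probability at most $2^{n(\eta'-\eta)}$. So the error probability tends to zero.

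For secrecy, fix $(i,T)$ and $r$. Let $O=(y_r^n,V_T^n)$ and $\Omega=(O,F_{-i},\Phi_{-i})$, where the subscript $-i$ denotes all users other than $i$. Let $\beta$ be the number of values of $(F_i,W_i)$. The matrix $\Phi_i$ is independent of $(V_i^n,\Omega)$. Jensen's inequality over $\Phi_i$ and the collision bound give
\begin{equation}\label{eq:hash}
H(F_i,W_i|\Omega,\Phi_i)\ge\E\Big[-\log\Big(\Pr(V_i^n|\Omega)+\frac1\beta\Big)\Big]
=\log\beta-\E\log\big(1+\beta\Pr(V_i^n|\Omega)\big).
\end{equation}
Here $\Pr(V_i^n|\Omega)$ is the conditional probability of the realized sequence. It satisfies
\[
\Pr(V_i^n|\Omega)\le\frac{\Pr(V_i^n|O)}{\Pr(F_{-i}|O,\Phi_{-i})}.
\]
Fix a small $\delta>0$. With probability tending to one, the numerator is at most $2^{-n(k_i\log p-\xi-\delta)}$, by the law of large numbers. With probability tending to one, the denominator is at least $2^{-n((K-1)\eta+\delta)}$, by counting the values of $F_{-i}$. Also, $\log\beta=n(\eta+R_i)+O(1)$.

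The rate condition therefore gives $\beta\Pr(V_i^n|\Omega)\le1$ with probability tending to one. The last logarithm in \eqref{eq:hash} is always $O(n)$, so its expectation is $o(n)$. It follows that $H(W_i|O,F,\Phi)\ge\log|\mathcal W_i|-o(n)$. Since $W_T$ is a function of $(O,\Phi)$, we conclude that
\[
I(W_i;y_r^n|W_T,F,\Phi)=o(n).
\]

There are finitely many receivers and requirements. So some value of $(F,\Phi)$ makes all error probabilities and all normalized leakages small simultaneously. Given this value, the $W_j$ and $G_j$ are still independent and uniform. Transmitter $j$ sends $\Phi_j^{-1}(F_j,W_j,G_j)$, and the lemma follows.

\begin{thebibliography}{99}

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

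\bibitem{cj} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{motahari} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282.

\bibitem{koyluoglu} O.~O. Koyluoglu, H.~El Gamal, L.~Lai and H.~V. Poor, ``Interference alignment for secrecy,'' arXiv:0810.1187.

\bibitem{gou} T.~Gou and S.~A. Jafar, ``On the secure degrees of freedom of wireless X networks,'' arXiv:0809.4804.

\bibitem{onehop} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' arXiv:1209.5370.

\bibitem{xu} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of $K$-user Gaussian interference channels: A unified view,'' arXiv:1305.7214.

\bibitem{region} J.~Xie and S.~Ulukus, ``Secure degrees of freedom regions of multiple access and interference channels: The polytope structure,'' arXiv:1404.7478.

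\bibitem{li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{ky} L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.

\bibitem{yashfe} G.~Yashfe, ``On the recognition problem for limits of entropy polymatroids,'' preprint, 2025.

\bibitem{dowling} T.~A. Dowling, ``A class of geometric lattices based on finite groups,'' \emph{J. Combin. Theory Ser. B}, vol.~14, 1973.

\bibitem{kharlampovich} O.~G. Kharlampovich, ``A finitely presented solvable group with unsolvable word problem,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~45, 1981.

\bibitem{uncomputable} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{eo} R.~Etkin and E.~Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.

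\bibitem{wsv} Y.~Wu, S.~Shamai and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{ruzsa} I.~Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Structures Algorithms}, vol.~34, 2009.

\bibitem{tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, 2010.

\bibitem{sfrl} C.~T. Li and A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{km} D.~Y. Kleinbock and G.~A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, 1998.

\bibitem{shomorony} I.~Shomorony and A.~S. Avestimehr, ``Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

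\bibitem{osrb} M.~H. Yassaee, M.~R. Aref and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\end{thebibliography}

\end{document}
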